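# A Short Proof of Hierarchical Language Recognition and Generation by Transformers without Positional Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Hayakawa and Sato constructed causal Transformers of width $O(\log k)$, without positional encoding, that recognize $\mathtt{Dyck}_k$ in five layers and generate it in three. We give a short proof that never computes a position and never locates a matching bracket. Matched brackets cancel in a signed sum, and what remains is the stack. Recognition then takes three layers and width $13$, for every $k$. If one attention layer is treated as hardmax, as in the original proof, a single network handles all inputs. With exact softmax, one scalar depends on the nesting depth and none depends on the length. We also show that a bound on the inputs is necessary for a class of softmax networks that contains the original construction.

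## 1 Introduction

The $\mathtt{Dyck}_k$ language, which consists of well-nested strings over $k$ types of brackets, is the standard test of whether a sequence model can represent hierarchy. Yao et al. (2021) processed it with the help of a special positional encoding. Hayakawa and Sato (2024, Theorems 1 and 2) showed that a starting token and causal masking can replace that encoding.

Their recognizer first reconstructs positions and computes two versions of the depth. It then finds the nearest open bracket of the right depth, using a three-term score with two nested large constants. Finally, it compares the two bracket types and searches for a failed comparison. A separate argument repairs the error of softmax attention. Most of this work serves to select one token, which suggests a question:

> Can a Transformer read the top of the stack without finding the token that put it there?

It can. At each nesting level, open and closed brackets alternate. If we add their types with opposite signs, every matched pair disappears. Attention can therefore weight all the tokens of a level equally, and their order plays no role.

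| Method | Layers | Width | Computes positions | Softmax constants depend on |
|---|---|---|---|---|
| **Recognition task** | | | | |
| Hayakawa and Sato (2024) | 5 | $O(\log k)$ | Yes | Length |
| This paper | 3 | $13$ | No | Depth |
| **Generation task** | | | | |
| Hayakawa and Sato (2024) | 3 | $O(\log k)$ | Yes | Length |
| This paper | 3 | $O(\log k)$ | No | Depth |

*Table 1: Comparison for fixed $k$. All four networks use the same single-head architecture.*

This paper makes two contributions.

1. We derive both theorems from three short lemmas, with explicit weights.
2. We make their quantifiers precise. The original statements mention no length bound, but their proofs replace softmax by hardmax for sufficiently large constants. That step can be read as using hardmax or as choosing the constants after a length bound. We prove the theorems under both readings, and weaken the length bound to a depth bound. We do not prove the reading in which one softmax network serves all depths. Proposition 1 shows that the original argument cannot prove it either.

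## 2 Related Work

Bhattamishra et al. (2020) recognized $\mathtt{Dyck}_1$ and $\mathtt{Shuffle\text{-}Dyck}_k$ by flagging negative counters with a ReLU and averaging the flags. Our recognizer ends in the same way. Yao et al. (2021) treated the start and end tokens as brackets and used layer normalization to place the depth on the unit circle; see also the layer-norm hash of Merrill and Sabharwal (2024). Hayakawa and Sato (2024) obtained such a code from the starting token. We reuse their code, their binary type embedding, and the form of their generator head. The adjusted depth that we call the level appears in the RASP program of Weiss et al. (2021), which goes on to locate the partner of each bracket.

The closest idea is the balance condition of Wen et al. (2023), under which the attention contributions of a matched pair cancel. They used it to generate Dyck languages of depth at most $D$, decoding the result with a network of width $O(k^2D^2)$. The cancellation principle is theirs. We add an identity that yields the exact level in one single-head block, and a two-coordinate sign test that replaces decoding and type comparison in the recognizer.

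Hahn (2020) observed that bounded scores force softmax attention to spread out on long inputs. Yang et al. (2024) studied the temperature scaling needed to counter this. Our Proposition 1 combines polynomial approximation of bounded attention (Alman and Song, 2023) with a communication argument in the spirit of Sanford et al. (2023).

## 3 Preliminaries

### 3.1 Dyck Languages

**Definition 1 ($\mathtt{Dyck}_k$ language).** Let $\Sigma=\{\langle_t,\rangle_t\}_{t=1}^k\cup\{\texttt{<bos>},\texttt{<eos>}\}$. The words of $\mathtt{Dyck}_k$ are the strings $\texttt{<bos>}\,X\,\texttt{<eos>}$, where $X\to\varepsilon\mid\langle_t\,X\,\rangle_t\,X$ for $1\le t\le k$.

As in the original proof, an *input* $w_{0:n}$ has the starting token $\texttt{<bos>}$ at position $0$ and nowhere else. We regard $\texttt{<bos>}$ and $\texttt{<eos>}$ as the open and closed brackets of type $0$. Thus $w_i$ has a type $t_i\in\{0,\dots,k\}$ and a sign $\sigma_i$, which is $1$ if $w_i$ is open and $-1$ if it is closed.

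**Definition 2 (Depth and level).** The *depth* and the *level* at position $i$ are
$$d_i=\sum_{j=1}^i\sigma_j,\qquad \ell_i=d_i+\frac{1-\sigma_i}{2}.$$
The *nesting depth* of an input is $\max_i d_i$.

A string is *legal* if it is a prefix of a word of $\mathtt{Dyck}_k$. The *stack* of a legal string $w_{0:i}$ is the list $(\tau_0,\dots,\tau_{d_i})$ of the types of its unmatched open brackets, from bottom to top. It is empty after $\texttt{<eos>}$. Until then, $\tau_0$ is its only zero entry, and the legal next tokens are $\langle_1,\dots,\langle_k$ and the closed bracket of type $\tau_{d_i}$. The level $\ell_i$ is the index of the entry that $w_i$ pushes or pops.

### 3.2 Transformer architecture

We use the architecture of Hayakawa and Sato (2024), including its exact real arithmetic. Tokens are embedded in $\mathbb R^{d_{\rm model}}$ with no positional encoding. A block maps $(\mathbf x_i)$ to $(\mathbf x_i')$ by
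$$\mathbf h_i=\mathbf x_i+\frac{\sum_{j\le i}e^{\langle W_Q\mathbf x_i,W_K\mathbf x_j\rangle}\,W_V\mathbf x_j}{\sum_{j\le i}e^{\langle W_Q\mathbf x_i,W_K\mathbf x_j\rangle}},$$
$$\mathbf x_i'=\mathbf h_i+W_2\Big[\boldsymbol\gamma\odot\frac{\mathbf y_i}{\|\mathbf y_i\|}+\boldsymbol\beta\Big]_+,\qquad \mathbf y_i=W_1\mathbf h_i .$$
All matrices are square, $[\cdot]_+$ is the ReLU, and $\|\cdot\|$ is the Euclidean norm. The factor $\sqrt{d_{\rm model}}$ of RMS normalization is absorbed into $\boldsymbol\gamma$. Our constructions never need to normalize the zero vector.

In each network below, one query matrix carries a scalar factor $\lambda>0$, and no other weight depends on $\lambda$. We denote the network by $\mathcal T_\lambda$. In $\mathcal T_\infty$, that one softmax is replaced by its limit, *hardmax*, which averages over the positions of maximal score.

### 3.3 Language recognition and generation

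**Definition 3 (Recognition).** A Transformer *recognizes* $\mathtt{Dyck}_k$ on a set of inputs if some affine function $f_{\rm rec}$ of its last output vector is positive on the inputs that are words and negative on the rest.

**Definition 4 (Generation).** Fix $q,r\in(0,1)$ and a probability vector $(\pi_1,\dots,\pi_k)$. The *generation process* starts with $\texttt{<bos>}$ and halts at $\texttt{<eos>}$.

- At depth $0$, it emits $\langle_t$ with probability $r\pi_t$ and $\texttt{<eos>}$ with probability $1-r$.
- At positive depth, it emits $\langle_t$ with probability $q\pi_t$ and the legal closed bracket with probability $1-q$.

A Transformer *generates* $\mathtt{Dyck}_k$ on a set of inputs if, for every $\epsilon>0$, some affine head followed by softmax is within total variation distance $\epsilon$ of this next-token distribution at every unfinished prefix of positive probability in the set.

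## 4 Theoretical Results

For an integer $D\ge1$, put
$$\lambda_D=2(1+D^2)^2\ln(2kD).$$

**Theorem 1 ($\mathtt{Dyck}_k$ recognition).** *For every $k\ge1$, there is a 3-layer causal Transformer $\mathcal T_\lambda$ of width $13$, without positional encoding, such that:*

*(a) $\mathcal T_\infty$ recognizes $\mathtt{Dyck}_k$ on all inputs;*

*(b) for finite $\lambda\ge\lambda_D$, the softmax network $\mathcal T_\lambda$ recognizes $\mathtt{Dyck}_k$ on all inputs of nesting depth at most $D$, whatever their length.*

*Proof sketch.* Encode the type $t$ by $(t,k-t)$.

- **First layer** computes the level $\ell_i$.
- **Second layer** sums the signed type codes at that level. The sum is nonnegative while the input is legal. The first mismatch leaves approximately $(a,-a)$ for an integer $a\ne0$, and a ReLU flags the negative coordinate.
- **Third layer** averages the flags.

Appendix C gives the complete argument. ∎

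**Theorem 2 ($\mathtt{Dyck}_k$ generation).** *For every $k\ge1$, there is a 3-layer causal Transformer $\mathcal T_\lambda$ of width $3\lceil\log_2(k+1)\rceil+10$, without positional encoding, such that:*

*(a) $\mathcal T_\infty$ generates $\mathtt{Dyck}_k$ on all inputs;*

*(b) for finite $\lambda\ge\lambda_D$, the softmax network $\mathcal T_\lambda$ generates $\mathtt{Dyck}_k$ on all inputs of nesting depth at most $D$, whatever their length.*

*Proof sketch.* Encode types in binary.

- **First and second layers** compute $\ell_i$ and $d_i$.
- **Third layer** sums the signed type codes at level $d_i$, which leaves the top of the stack.

Appendix D gives the complete argument. ∎

In both theorems, part (b) covers in particular every input of length at most $D$. Adding two identity blocks to the recognizer gives the five layers of the original statement.

The next result explains the bound in part (b) and is not used to prove the theorems. Call a network *polynomially conditioned* if, for some constant $\nu$, every vector that it normalizes on an input $w_{0:n}$ has norm at least $(n+2)^{-\nu}$. A recognizer has *polynomial margin* if $|f_{\rm rec}|$ obeys a lower bound of the same form.

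**Proposition 1.** *Let $k\ge2$. No polynomially conditioned softmax Transformer with fixed weights recognizes $\mathtt{Dyck}_k$ on all inputs with polynomial margin. If $\pi_1,\pi_2>0$, none generates $\mathtt{Dyck}_k$ on all inputs.*

*Proof.* See Appendix E. ∎

## 5 Discussion

Hayakawa and Sato justify their use of hardmax by requiring attention weight above $2/3$ on one token (their Appendix O). In this architecture all representations are bounded, so every attention weight at position $i$ is $O(1/i)$. To meet the requirement, their constants must grow with the length.

A finer analysis cannot establish their claims for all inputs. Each vector normalized in their Appendices G and H contains a nonzero constant, the entry $e^a/(e^a+i)$ for a constant $a$, or fixed multiples of a sine and cosine pair. Their networks are therefore polynomially conditioned. The recognition margin that they claim is a positive constant, so Proposition 1 applies.

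Our construction needs no token to receive large attention. Matched pairs cancel exactly for every $\lambda$, and the only error comes from the entries below the top of the stack. This is why the depth replaces the length.

## 6 Conclusion

Neither recognition nor generation of $\mathtt{Dyck}_k$ requires a Transformer to recover positions. Once the two brackets of a pair have the same key and opposite values, a single attention layer reads the stack.

### Limitations

Like the original proof, ours uses exact real arithmetic and a particular placement of layer normalization. We do not settle whether one softmax network can handle all depths by using superpolynomially small normalization inputs or margins. Proposition 1 excludes every other possibility. We do not revisit the auxiliary results of Hayakawa and Sato on $\mathtt{Shuffle\text{-}Dyck}_k$ or on inputs without a starting token.

## A Vector Representation

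The embedding of $w_i$ contains its sign $\sigma_i$, the indicator $s_i$ of $\texttt{<bos>}$, and the signed type code $\sigma_i\mathbf c(t_i)$. Each theorem chooses its own code $\mathbf c$. For recognition, the embedding also contains the indicator $z_i$ of $\texttt{<eos>}$.

All other coordinates start at zero. Every sublayer writes into unused coordinates, and the residual connections preserve what has already been written. We specify each matrix by naming the linear function that it computes.

Put $o_i=\sigma_i-s_i$, so that $o_0=0$ and $d_i=\sum_{j\le i}o_j$. We represent a number $x$ by the unit vector
$$\mathbf u(x)=\frac{(1,x)}{\sqrt{1+x^2}}.$$
Distinct numbers have distinct representations. To prove parts (a) and (b) together, we allow $D=\infty$ and set $\lambda_\infty=\infty$.

## B Preliminary Lemmas

**Lemma 1 (Level and depth).** *One softmax block, using four new coordinates, writes $\mathbf u(\ell_i)$ and a number $\eta_i$ with $0<\eta_i\le2/(i+1)$. The same holds with $d_i$ in place of $\ell_i$.*

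*Proof.* The target is $x_i=d_i+(1-\sigma_i)\sinh\kappa$, where $\sinh\kappa=1/2$ for the level and $\kappa=0$ for the depth. Use the query $\kappa\sigma_i$, the key $o_j$, and the value $(s_j,o_j)$. Attention returns $(\eta_i,\mu_i)$, where
$$\eta_i=\Big(\sum_{j\le i}e^{\kappa\sigma_io_j}\Big)^{-1},\qquad \mu_i=\eta_i\sum_{j\le i}e^{\kappa\sigma_io_j}o_j .$$
Since $1\le e^\kappa<2$, we have $\eta_i\le2/(i+1)$. For $\sigma,o\in\{-1,1\}$,
$$e^{\kappa\sigma o}\,(o\cosh\kappa-\sigma\sinh\kappa)=e^{\kappa\sigma o}\cdot o\,e^{-\kappa\sigma o}=o.$$
For $o=0$, the left side is $-\sigma\sinh\kappa$. Taking $\sigma=\sigma_i$ and $o=o_j$, summing over $j\le i$, and multiplying by $\eta_i$ gives
$$\mu_i\cosh\kappa-\sigma_i\sinh\kappa=\eta_i\,(d_i-\sigma_i\sinh\kappa).$$
Hence
$$\mathbf v_i:=\big(\eta_i,\ \mu_i\cosh\kappa+(\eta_i-\sigma_i)\sinh\kappa\big)=\eta_i\,(1,x_i)$$
is a linear function of the stored coordinates. In the feed-forward network, take $\mathbf y_i=(\mathbf v_i,-\mathbf v_i)$, $\boldsymbol\gamma=\sqrt2\,\mathbf 1$, and $\boldsymbol\beta=\mathbf 0$. The two halves of the ReLU output are $[\mathbf u(x_i)]_+$ and $[-\mathbf u(x_i)]_+$. Let $W_2$ write their difference. ∎

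**Lemma 2 (Cancellation).** *If $w_{0:i}$ is legal with stack $(\tau_0,\dots,\tau_{d_i})$, then for every vector-valued function $g$,*
$$\sum_{j\le i}\sigma_j\,g(\ell_j,t_j)=\sum_{\ell=0}^{d_i}g(\ell,\tau_\ell).$$

*Proof.* At $i=0$, both sides are $g(0,0)$. A push at position $i$ adds $g(\ell_i,t_i)$ to both sides. A legal pop subtracts it from both sides. ∎

**Lemma 3 (Reading a level).** *Let $\lambda\ge\lambda_D$ and $x\in\{\ell_0,\dots,\ell_i\}$. Attention at position $i$ with query $\lambda\mathbf u(x)$, keys $\mathbf u(\ell_j)$, and values $\sigma_j\mathbf c(t_j)$ returns $\mathbf S_i/Z_i$, where*
$$\mathbf S_i=\sum_{j\le i}\sigma_j\,\omega_x(\ell_j)\,\mathbf c(t_j),\qquad 1\le Z_i\le i+1.$$
*Here $\omega_x$ is a nonnegative function with $\omega_x(x)=1$, and*
$$\sum_{\ell=0}^{x-1}\omega_x(\ell)\le\frac1{2k}\qquad\text{if }0\le x\le D.\tag{1}$$

*Proof.* For finite $\lambda$, put $\omega_x(\ell)=\exp\big(\lambda(\langle\mathbf u(x),\mathbf u(\ell)\rangle-1)\big)\le1$. For $\lambda=\infty$, let $\omega_x(\ell)$ be the indicator of $\ell=x$. In both cases the attention weights are $\omega_x(\ell_j)/Z_i$, with $Z_i=\sum_{j\le i}\omega_x(\ell_j)$.

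It remains to prove (1) for finite $\lambda$. For integers $0\le\ell<x\le D$,
$$1-\langle\mathbf u(x),\mathbf u(\ell)\rangle\ \ge\ \frac{1-\langle\mathbf u(x),\mathbf u(\ell)\rangle^2}{2}=\frac{(x-\ell)^2}{2(1+x^2)(1+\ell^2)}\ \ge\ \frac1{2(1+D^2)^2}.$$
So each of the at most $D$ terms in (1) is at most $1/(2kD)$. ∎

## C Proof of Theorem 1

Take $\mathbf c(t)=(t,k-t)$, and let the input have nesting depth at most $D$.

### C.1 First layer

Lemma 1 writes $\mathbf u(\ell_i)$ and $\eta_i$.

### C.2 Second layer

Apply Lemma 3 with $x=\ell_i$. The feed-forward network takes the nonzero vector $\mathbf y_i=(-\mathbf S_i/Z_i,\ \eta_i)\in\mathbb R^3$ and writes the flag
$$\xi_i=(4k+6)\,\frac{[y_{i,1}]_++[y_{i,2}]_+}{\|\mathbf y_i\|}\ \ge 0 .$$

**(i) If $w_{0:i}$ is legal, then $\xi_i=0$.** By Lemma 2, $\mathbf S_i$ is a nonnegative combination of codes, so both of its coordinates are nonnegative.

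**(ii) If $w_{0:i-1}$ is legal and contains no $\texttt{<eos>}$, but $w_{0:i}$ is illegal, then $\xi_i\ge1$.** In this case $w_i$ is a closed bracket of level $x=d_{i-1}\in[0,D]$, and its type differs from the top entry $\tau_x$. Put $a=\tau_x-t_i$, so that $1\le|a|\le k$. Applying Lemma 2 to $w_{0:i-1}$ and adding the term $j=i$ gives
$$\mathbf S_i=(a,-a)+\sum_{\ell=0}^{x-1}\omega_x(\ell)\,\mathbf c(\tau_\ell).$$
By (1), both coordinates of the last sum lie in $[0,1/2]$. Therefore one of the first two coordinates of $Z_i\mathbf y_i=(-\mathbf S_i,Z_i\eta_i)$ is at least $1/2$. Since $Z_i\eta_i\le2$, the norm of this vector is at most $2(k+\frac12)+2=2k+3$. Hence $\xi_i\ge1$.

### C.3 Third layer and classifier

Uniform attention ($W_Q=0$) with values $\xi_j+z_j-\frac32s_j$ writes
$$P_n=\frac1{n+1}\Big(\sum_{j\le n}\xi_j+\sum_{j\le n}z_j-\frac32\Big).$$
The feed-forward network is idle: it takes $\mathbf y_i=\sigma_i$ and $W_2=0$. The head is
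$$f_{\rm rec}=-P_n-2(1-z_n).$$
There are three cases.

- The input is a word. It has one $\texttt{<eos>}$, and all flags vanish by (i). Thus $f_{\rm rec}=\frac1{2(n+1)}>0$.
- The input does not end in $\texttt{<eos>}$. Then $f_{\rm rec}\le\frac32-2<0$.
- The input ends in $\texttt{<eos>}$ but is not a word. Either it has a second $\texttt{<eos>}$, or (ii) applies to its shortest illegal prefix. In both cases $\sum_j\xi_j+\sum_jz_j\ge2$, so $f_{\rm rec}<0$.

The embedding uses $5$ coordinates and the three layers use $4$, $3$, and $1$, for a total of $13$. ∎

*Remark.* The appendix of Hayakawa and Sato reads the verdict from $\texttt{<bos>}\,w_{1:n}$ with no $\texttt{<eos>}$. For that convention, let the third layer average $(s_j,\xi_j,o_j)$ into $\mathbf y$ and write $(\frac12[y_1]_+-[y_2]_+-[y_3]_+)/\|\mathbf y\|$, using three more coordinates. This has the sign of $\frac12-\sum_j\xi_j-[d_n]_+$. By (i) and (ii), it is positive if the input is legal and $d_n=0$, and negative otherwise.

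## D Proof of Theorem 2

Let $m=\lceil\log_2(k+1)\rceil$ and choose distinct codes $\mathbf c(0),\dots,\mathbf c(k)\in\{-1,1\}^m$. Let $w_{0:i}$ be an unfinished prefix of positive probability and of nesting depth at most $D$. It is legal and its stack is nonempty. Write $\tau=\tau_{d_i}$ for the top entry.

### D.1 First and second layers

Two applications of Lemma 1 write $\mathbf u(\ell_i)$ and $\mathbf u(d_i)$.

### D.2 Third layer

Apply Lemma 3 with $x=d_i$, which is the level of the token that pushed $\tau$. By Lemma 2 and (1),
$$\|\mathbf S_i-\mathbf c(\tau)\|_\infty\le\tfrac12 .$$
Each coordinate of $\mathbf S_i$ thus has the same sign as in $\mathbf c(\tau)$, and absolute value in $[\frac12,\frac32]$.

Take $\mathbf y_i=(\mathbf S_i,\mathbf S_i)/Z_i$ and $\boldsymbol\gamma=3\sqrt{2m}\,\mathbf 1$. Then $\boldsymbol\gamma\odot\mathbf y_i/\|\mathbf y_i\|=(\mathbf v,\mathbf v)$, where the coordinates of $\mathbf v$ have the same signs and absolute value at least $1$. With $\boldsymbol\beta=(\mathbf 0,-\mathbf 1)$, the feed-forward network writes exactly
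$$[\mathbf v]_+-[\mathbf v-\mathbf 1]_+=\tfrac12\big(\mathbf 1+\mathbf c(\tau)\big).$$
The width is $(m+2)+4+4+2m=3m+10$.

### D.3 Generator head

The number $H_t=m-\langle\mathbf c(t),\mathbf c(\tau)\rangle$ is an affine function of the output. It is zero for $t=\tau$ and positive otherwise. For $C>0$, use the following logits.

| Token | Logit |
|---|---|
| $\langle_t$ | $\ln(\pi_t+e^{-C})$ |
| $\rangle_t$ | $\ln\frac{1-q}{q}-CH_t$ |
| $\texttt{<eos>}$ | $\ln\frac{1-r}{r}-CH_0$ |
| $\texttt{<bos>}$ | $-C$ |

As $C\to\infty$, the exponentiated logit of $\langle_t$ tends to $\pi_t$, and exactly one other token keeps a nonzero weight. At depth $0$ we have $\tau=0$, and that token is $\texttt{<eos>}$, with weight $(1-r)/r$. At positive depth it is $\rangle_\tau$, with weight $(1-q)/q$. The total weights are $1/r$ and $1/q$ respectively, so the softmax tends to the distribution of Definition 4.

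The logits depend on the prefix only through $\tau$, which takes $k+1$ values. For each $\epsilon$, one value of $C$ therefore serves all the prefixes. ∎

## E Proof of Proposition 1

Implicit constants depend only on the network and its head. All representations lie in a fixed bounded set, because attention forms convex combinations and normalized vectors are bounded.

**Two prefixes with close moments.** Let $n$ be large and $J=\lceil(\ln n)^2\rceil$. For $\mathbf t\in\{1,2\}^n$, consider the prefix $\texttt{<bos>}\langle_{t_1}\cdots\langle_{t_n}$. By causality, its representations do not depend on what follows it.

For each layer, with inputs $\mathbf x_j$, and each monomial $M$ of degree at most $J+1$, record $\sum_{j\le n}M(\mathbf x_j)$ rounded down to a multiple of $e^{-J}$. A record has $J^{O(1)}$ entries, each with $e^{O(J)}$ possible values. There are fewer than $2^n$ records, so two sequences $\mathbf t\ne\mathbf t'$ share one.

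**They contribute almost equally to attention.** At a later position $i$, the prefix contributes
$$\sum_{j\le n}e^{\langle\mathbf a,\mathbf x_j\rangle}W_V\mathbf x_j\qquad\text{and}\qquad\sum_{j\le n}e^{\langle\mathbf a,\mathbf x_j\rangle}$$
to the numerator and denominator of attention, where $\mathbf a=W_K^\top W_Q\mathbf x_i$ is bounded. Replacing the exponential by its Taylor polynomial of degree $J$ changes each term by $e^{O(J)}/(J+1)!=O(e^{-J})$. The truncated sums are linear combinations of the sums $\sum_jM(\mathbf x_j)$, with coefficients of total absolute value $O(e^{\|\mathbf a\|_1})=O(1)$. For the same $\mathbf a$, the contributions of the two prefixes therefore differ by $O(ne^{-J})$.

**A common suffix cannot separate them.** Append the same nonempty suffix, of length at most $n+2$, to both prefixes. Let $\delta_l$ be the largest distance between the two inputs to layer $l$ at a suffix position, so that $\delta_1=0$.

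Each attention sum has $O(n)$ bounded Lipschitz terms, and each denominator is bounded below by a positive constant. Moreover,
$$\Big\|\frac{\mathbf y}{\|\mathbf y\|}-\frac{\mathbf y'}{\|\mathbf y'\|}\Big\|\le\frac{2\|\mathbf y-\mathbf y'\|}{\|\mathbf y\|}.$$
Polynomial conditioning thus gives $\delta_{l+1}\le n^{O(1)}(\delta_l+e^{-J})$. The final outputs differ by $n^{O(1)}e^{-J}$, which is eventually smaller than any inverse polynomial in $n$.

For recognition, use the suffix $\rangle_{t_n}\cdots\rangle_{t_1}\texttt{<eos>}$, omitting $\texttt{<eos>}$ under the other convention. Exactly one of the two strings must be accepted, which contradicts the polynomial margin.

For generation, let $b$ be the largest index with $t_b\ne t_b'$, and use the suffix $\langle_1\rangle_1\,\rangle_{t_n}\cdots\rangle_{t_{b+1}}$. Both strings have positive probability. Their stacks have different top entries, so their target distributions are at total variation distance $1-q$. Under any fixed head, the distance between the two predictions tends to $0$. This contradicts Definition 4 for $\epsilon=(1-q)/3$. ∎
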